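\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Rev}{Rev}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{strassen}{Strassen's Theorem}

\begin{document}

\title{A Short Proof of Du's Revenue Guarantees\\ Under Common Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Du's two theorems on the exponential price mechanism for a good with common value in $[0,1]$. Both rest on one inequality, which bounds each buyer's payment in terms of the value divided by his rank. With $I$ buyers, $k$ positive messages and Du's constants, expected revenue is within $2/\log I+(\log I)/(2k)$ of the full surplus, whatever the information structure and the equilibrium. Revenue therefore converges to the full surplus when $I\to\infty$ and $k/\log I\to\infty$, and we show that the second condition cannot be dropped. With one buyer and a limiting prior of positive density, the same inequality and Strassen's coupling theorem show that the mechanism, with suitable constants, has the optimal guarantee in the limit of fine value and message grids.
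\end{abstract}

\section{Introduction}

In this paper we revisit the sale of a common-value good by a designer who knows the distribution of the value but not what the buyers know about it. A mechanism is judged by its revenue guarantee, the lowest expected revenue across information structures and equilibria. The guarantee of the first price auction generally stays below the full surplus even in a large market \citep{BBM}. \citet{Du2016,Du2018} introduced the \emph{exponential price mechanism} and proved two theorems about it. With one buyer its guarantee is the best possible in the limit of fine grids. With many buyers and a fine message grid its guarantee approaches the full surplus.\footnote{All references to Du's statements, sections and proofs are to the version of November 16, 2016.}

We prove both theorems from one inequality, which is easiest to describe when demands are continuous. Each of $I$ buyers names a demand $z_i\in[0,1]$ and pays $P_i=X(e^{z_i/A}-1)$, where $A,X>0$ are constants. A buyer whose demand is the $R_i$-th highest can increase his share of the good at rate $1/R_i$, and his payment then increases at rate $(P_i+X)/A$. So in equilibrium $P_i+X$ is at least his expectation of $Av/R_i$, unless he is already at the top demand, where $P_i+X$ equals $C=Xe^{1/A}$. In both cases it is at least his expectation of $\min(Av/R_i,C)$. Whatever the buyers know and do, their ranks are $1,2,\dots,I$ in some order. Hence
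\begin{equation}\label{eq.intro}
\text{expected revenue}\ \ge\ \sum_{j=1}^I\E\min\Big(\frac{Av}{j},\,C\Big)-IX .
\end{equation}
Du's constants for a large market are $A=1/\log I$ and $X=A/(2I)$. Then $C=A/2$, so the minimum equals $Av/j$ for every $j\ge2$. Since $A\sum_{j=2}^I 1/j\to1$ and $IX\to0$, the bound tends to the full surplus $\E v$.

Du's proof passes to the dual of a linear program over equilibria and defines a virtual revenue for each message profile. It sorts the profiles by the number of buyers who send the top message, and then finds which class has the least virtual revenue at each value. We use the same upward deviation as Du, and after rearrangement \eqref{eq.intro} is the bound behind his Proposition~1. The simplification is to truncate at $C$ for each buyer before summing. This removes the dual program, the classes of profiles and the minimization over them. For a single buyer, where ranks play no role, such a truncation appears in Du's Section~4.2.1.

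The one-buyer theorem also needs an upper bound on the guarantee of every mechanism. Du takes it from the signal distribution of \citet{RS}, which has two parameters tied by an equation for the mean. He shows that its dominance constraint binds at an interior point, and matches the conditions at that point with the first-order conditions for $A$ and $X$. We borrow the equal-revenue distribution and the idea of a binding constraint from these two papers. However, we only ask that the buyer's posterior mean lie \emph{below} an equal-revenue variable. One parameter is then enough, and the intermediate value theorem selects it. The two bounds meet without any differentiation, so the prior need not have a density.

One statement of Du's needs a correction. His proof of the many-buyer theorem sends the number $k$ of positive messages to infinity before $I$, but the sentence after the theorem asserts a threshold for $k$ that does not depend on $I$. That stronger assertion is false. We prove the theorem in Du's order of limits, and more generally whenever $k/\log I\to\infty$. Section~\ref{sec.few} shows that this is the exact range of validity for $k\ge2$ and priors with positive mean.

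Later work has developed the dual method much further. \citet{BD2021} construct optimal common-value auctions for a finite number of buyers, and \citet{BD2024} bound guarantees by local deviations in general environments. \citet{DR} extend the one-buyer theorem to several goods. We do not use these results.

\section{Model}

\subsubsection*{Information}
There is one good and there are $I\ge1$ buyers. Their common value $v$ is drawn from a prior $p$ on the grid $\{0,\nu,2\nu,\dots,1\}$. We call $\bar v=\E v$ the full surplus. Each buyer observes a private signal. The joint distribution of the signals and the value is arbitrary, subject to $v$ having distribution $p$.

\subsubsection*{Mechanism}
Each buyer $i$ sends a message $m_i$ from a finite set. At the profile $m$ he receives a share $q_i(m)\ge0$, where $\sum_iq_i(m)\le1$, and pays $P_i(m)$. His utility is $U_i(v,m)=vq_i(m)-P_i(m)$. Every buyer has an opt-out message $0$, which gives him no share and costs nothing.

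\subsubsection*{Equilibrium}
A \emph{Bayes correlated equilibrium} (BCE) is a joint distribution of $(v,m)$ in which $v$ has distribution $p$ and
\begin{equation}\label{eq.obedience}
\E\big[U_i(v,m)-U_i(v,(m_i',m_{-i}))\mid m_i\big]\ge0
\end{equation}
for every buyer $i$, every $m_i$ of positive probability and every alternative $m_i'$. These are exactly the outcomes of Bayes Nash equilibria as the information structure varies \citep{BM}. We write $\Rev=\E\sum_iP_i(m)$ for the expected revenue of a BCE. Taking $m_i'=0$ in \eqref{eq.obedience} gives
\begin{equation}\label{eq.optout}
\Rev\le\E\Big[v\sum_iq_i(m)\Big]\le\bar v .
\end{equation}

\subsubsection*{Designer's problem}
The \emph{guarantee} of a mechanism is the minimum of $\Rev$ over its BCE. The \emph{optimal guarantee} is the supremum of the guarantees of all mechanisms.

\section{Main Results}

Du's exponential price mechanism has messages $\{0,1,\dots,k\}$, where $k\ge1$, and two constants $a,X>0$. Given $m$, order the buyers from the highest message to the lowest, breaking ties uniformly at random. Let $R_i$ be the position of buyer $i$. The shares are determined by $q_i(0,m_{-i})=0$ and
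\begin{equation}\label{eq.q}
q_i(m_i+1,m_{-i})-q_i(m)=\frac1k\,\E\Big[\frac1{R_i}\Bigm| m\Big],\qquad m_i<k,
\end{equation}
and the payments are\footnote{The shares are feasible. If $N\ge1$ buyers send at least $t$, then any one of them would have rank $N$ or worse were he to send $t-1$. His $t$-th increment is thus at most $1/(kN)$, and the $t$-th increments add up to at most $1/k$.}
\begin{equation}\label{eq.P}
P_i(m)=X\big((1+1/a)^{m_i}-1\big).
\end{equation}

\begin{theorem}\label{thm.one}
Let $I=1$. Suppose that, as $\nu\to0$, the prior converges weakly to a distribution $p_0$ that has positive mean and satisfies $p_0([0,t))>0$ for all $t>0$. Then there are $A,X>0$ with the following property. As $k\to\infty$ and $\nu\to0$ jointly, the guarantee of the exponential price mechanism with constants $a=Ak$ and $X$ converges to $X/A$, and so does the optimal guarantee.
\end{theorem}

Thus for every $\epsilon>0$ the mechanism is within $\epsilon$ of optimal for all large $k$ and all small $\nu$. The conditions on $p_0$ hold under Du's assumption of a positive density on $[0,1]$.

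\begin{theorem}\label{thm.many}
Let $I\ge2$, $a=k/\log I$ and $X=1/(2I\log I)$. For every prior, every BCE of the exponential price mechanism satisfies
\[
\bar v-\frac{2}{\log I}-\frac{\log I}{2k}\ \le\ \Rev\ \le\ \bar v .
\]
\end{theorem}

In particular, the guarantee converges to the full surplus when $k\to\infty$ and then $I\to\infty$, which is Du's Theorem~2. It also converges along any sequence with $I\to\infty$ and $k/\log I\to\infty$, uniformly in the prior.

\section{Rank Approach to the Revenue Guarantee}

\subsection{A Lower Bound}

\begin{proposition}\label{prop.rank}
Put $A=a/k$ and $C=X(1+1/a)^k$. Every BCE of the exponential price mechanism satisfies
\begin{equation}\label{eq.rank}
\Rev\ \ge\ \sum_{j=1}^I\E\min\Big(\frac{Av}{j},\,C\Big)-IX .
\end{equation}
\end{proposition}

\begin{proof}
Draw $(v,m)$ from the BCE, and break ties by an independent randomization. Let $b_i=P_i(m)+X=X(1+1/a)^{m_i}$. If $m_i<k$, sending $m_i+1$ instead would cost buyer $i$ an extra $b_i/a$, so \eqref{eq.obedience} and \eqref{eq.q} give $b_i\ge\E[Av/R_i\mid m_i]$. If $m_i=k$, then $b_i=C$. In both cases
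\[
b_i\ \ge\ \E\big[\min(Av/R_i,\,C)\mid m_i\big].
\]
Take expectations and sum over $i$. Since $(R_1,\dots,R_I)$ is always a permutation of $(1,\dots,I)$, the result is \eqref{eq.rank}.
\end{proof}

The right side of \eqref{eq.rank} is the sum of $I$ one-buyer bounds, for buyers with values $v,v/2,\dots,v/I$. The next two subsections are independent of each other.

\subsection{Proof of Theorem \ref{thm.one}}

We use the following classical description of second-order stochastic dominance (\citealp{Strassen}; see \citealp[Theorem 4.A.5]{SS}). Du's proof uses its version for equal means.

\begin{strassen}
Let $v$ and $Y$ take values in $[0,1]$, with $\E\min(v,t)\le\E\min(Y,t)$ for all $t\in[0,1]$. Then there is a joint distribution of $(v,Y)$, with the given marginals, under which $\E[v\mid Y]\le Y$ almost surely.
\end{strassen}

For $0<\pi\le t\le1$, write $\psi_\pi(t)=\pi+\pi\log(t/\pi)$. This is strictly increasing in $\pi$ on $(0,t]$.

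\begin{lemma}\label{lem.upper}
Let $I=1$ and $\pi\in(0,1]$. If $\E\min(v,t)\le\psi_\pi(t)$ for all $t\in[\pi,1]$, then the optimal guarantee is at most $\pi$.
\end{lemma}

\begin{proof}
Let $Y\in[\pi,1]$ have the equal-revenue distribution, $\Pr(Y\ge t)=\pi/t$ for $t\in[\pi,1]$. Then $\E\min(Y,t)$ equals $t$ for $t\le\pi$ and $\psi_\pi(t)$ for $t\in[\pi,1]$, so Strassen's theorem applies. Let the buyer observe $Y$. His posterior mean $w=\E[v\mid Y]$ is at most $Y$, and hence
\[
t\Pr(w\ge t)\le\pi\qquad\text{for all }t\in[0,1].
\]

No posted price earns more than $\pi$ from this buyer. By the standard argument of \citet{Myerson} and \citet{RZ}, which we recall, neither does any other mechanism. Let the buyer send the first message, in some fixed order, that maximizes $wq_1(m)-P_1(m)$. This yields a BCE. The rule cuts $[0,1]$ into consecutive intervals $J_1,\dots,J_n$ of posterior means, one for each message used. Let $t_j$ be the left endpoint of $J_j$, let $x_j$ and $T_j$ be the share and the payment on $J_j$, and let $x_0=T_0=0$ stand for opting out. Optimality of the buyer's choices gives $x_j\ge x_{j-1}$ and $T_j-T_{j-1}\le t_j(x_j-x_{j-1})$. Therefore
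\[
\Rev=\sum_{j=1}^n(T_j-T_{j-1})\Pr(w\in J_j\cup\dots\cup J_n)
\le\sum_{j=1}^n(x_j-x_{j-1})\,t_j\Pr(w\ge t_j)\le\pi . \qedhere
\]
\end{proof}

Let $\varphi_\nu(t)$ and $\varphi(t)$ denote $\E\min(v,t)$ under the prior with grid $\nu$ and under $p_0$. These functions are $1$-Lipschitz, so weak convergence makes $\varphi_\nu\to\varphi$ uniformly on $[0,1]$. The assumptions on $p_0$ say that $\varphi(1)>0$ and that $\varphi(t)<t$ for all $t>0$.

\paragraph{The constants.}
The function $\pi\mapsto\max_{t\in[\pi,1]}\big(\varphi(t)-\psi_\pi(t)\big)$ is continuous on $(0,1]$. It is positive for small $\pi$, as we see by taking $t=1$, and it is negative at $\pi=1$. So it vanishes at some $\pi\in(0,1)$. With $s$ a maximizer,
\[
\varphi\le\psi_\pi\ \text{ on }[\pi,1],\qquad \varphi(s)=\psi_\pi(s).
\]
Here $s>\pi$, because $\varphi(\pi)<\pi=\psi_\pi(\pi)$. Set $A=1/\log(s/\pi)$ and $X=A\pi$.

\paragraph{The mechanism attains $\pi$.}
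With $a=Ak$ we have $C/A=\pi(1+1/(Ak))^k\to\pi e^{1/A}=s$. By Proposition~\ref{prop.rank} the guarantee is at least
\[
A\varphi_\nu(C/A)-X\ \longrightarrow\ A\big(\psi_\pi(s)-\pi\big)=\pi .
\]

\paragraph{No mechanism does better.}
Fix $\pi'\in(\pi,1)$. On the compact interval $[\pi',1]$ we have $\varphi\le\psi_\pi<\psi_{\pi'}$, so $\varphi_\nu\le\psi_{\pi'}$ there for all small $\nu$. By Lemma~\ref{lem.upper} the optimal guarantee is then at most $\pi'$. Since $\pi'$ can be arbitrarily close to $\pi$, both guarantees converge to $\pi=X/A$. \qed

\subsection{Proof of Theorem \ref{thm.many}}\label{sec.many}

The upper bound is \eqref{eq.optout}. Let $L=\log I$ and $c=C/A=(1+L/k)^k/(2I)\le1/2$. Since $v\le1$, we have $\min(v/j,c)\ge v\min(1/j,c)$, so Proposition~\ref{prop.rank} gives
\[
\Rev\ \ge\ \frac{\bar v}{L}\sum_{j=1}^I\min\Big(\frac1j,\,c\Big)-\frac1{2L}.
\]
The sum is at least $\int_1^I\min(1/x,c)\,dx\ge\log(cI)$. Indeed, the integrand is $1/x$ on $[1/c,I]$ if $cI>1$, and otherwise $\log(cI)\le0$. Finally, $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives
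\[
\log(cI)=k\log(1+L/k)-\log2\ \ge\ L-\frac{L^2}{2k}-\log2 .
\]
The theorem follows because $\bar v\le1$ and $\log2+1/2<2$. \qed

\section{Generalization and Sharpness}\label{sec.general}

The proofs of the two theorems are complete. This section considers the two extremes for the message space: a continuum of demands, and too few messages for the number of buyers.

\subsection{Continuous Demands}

In the continuous version of Du's mechanism, buyer $i$ names $z_i\in[0,1]$, and
\[
q_i(z)=\int_0^{z_i}\frac{dt}{1+|\{j\ne i:z_j>t\}|},\qquad P_i(z)=X(e^{z_i/A}-1).
\]
Allow any prior on $[0,1]$. A BCE is now a joint distribution of $(v,z)$, consistent with the prior, in which no buyer gains by replacing $z_i$ with a measurable function of $z_i$.

\begin{proposition}
Every BCE of the continuous mechanism satisfies \eqref{eq.rank} with $C=Xe^{1/A}$. If $I\ge2$, $A=1/\log I$ and $X=1/(2I\log I)$, then $\Rev\ge\bar v-2/\log I$.
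\end{proposition}

\begin{proof}
Define $R_i$ and $b_i=P_i(z)+X$ as before. For $t\ge z_i$ the integrand above is at least $1/R_i$. Raising the demand by $\delta$ therefore adds at least $\delta/R_i$ to the share, and it costs $b_i(e^{\delta/A}-1)$. Hence $b_i(e^{\delta/A}-1)\ge\delta\,\E[v/R_i\mid z_i]$ almost surely on $\{z_i\le1-\delta\}$. Letting $\delta\to0$ along a sequence gives $b_i\ge\E[Av/R_i\mid z_i]$ almost surely on $\{z_i<1\}$, while $b_i=C$ on $\{z_i=1\}$. Now sum as in Proposition~\ref{prop.rank}. The second claim follows as in Section~\ref{sec.many}, with $c=1/2$ and $\log(cI)=L-\log2$.
\end{proof}

\subsection{How Many Messages Are Needed}\label{sec.few}

We return to $k$ positive messages. Downward deviations give the following ceiling on revenue, which is proved in the Appendix.

\begin{proposition}\label{prop.few}
For all $I,k\ge1$ and $a,X>0$, every BCE of the exponential price mechanism satisfies
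\[
\Rev\ \le\ \frac{2+1/k}{2+1/(1+a)}\;\bar v .
\]
\end{proposition}

Take the constants of Theorem~\ref{thm.many} and a fixed prior with $\bar v>0$. If $k\ge2$ is fixed and $I\to\infty$, then $a\to0$ and the ceiling tends to $(2+1/k)\bar v/3\le5\bar v/6$. So no threshold for $k$ works for all large $I$, contrary to the sentence after Theorem~2 in \citet{Du2016}.

More generally, along any sequence with $I\to\infty$ and $k\ge2$, the guarantee converges to $\bar v$ \emph{if and only if} $k/\log I\to\infty$. Sufficiency is Theorem~\ref{thm.many}. For necessity, suppose that $a=k/\log I$ does not tend to infinity. Pass to a subsequence on which $a$ is at most some constant $\bar a$ and $k$ either is constant or tends to infinity. The first case was treated above. In the second, the limit superior of the ceiling is at most $2\bar v/(2+1/(1+\bar a))<\bar v$.

\section{Conclusion}

At the margin, a buyer of rank $j$ in the exponential price mechanism is in the position of a lone buyer with value $v/j$. Information can change who holds each rank, but every rank is always held by exactly one buyer. This gives the lower bound in both of Du's theorems. A harmonic sum then completes the proof for many buyers, and a comparison with an equal-revenue distribution completes it for one buyer.

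\appendix

\section*{Appendix}

\section{Proof for Section \ref{sec.general}}

\begin{proof}[Proof of Proposition \ref{prop.few}]
For a profile $m$, define
\[
Q=\sum_iq_i(m),\qquad D=\sum_{i:\,m_i\ge1}\big(q_i(m)-q_i(m_i-1,m_{-i})\big).
\]
By \eqref{eq.optout}, $\Rev\le\E[vQ]$. A buyer with $m_i\ge1$ who lowers his message by one saves $(P_i(m)+X)/(1+a)$, and a buyer with $m_i=0$ pays nothing. So \eqref{eq.obedience} gives $\Rev/(1+a)\le\E[vD]$. It therefore suffices to show that $2Q+D\le2+1/k$ at every profile.

Let $N_t=|\{i:m_i\ge t\}|$. For $0\le t\le k$, put $y_t=1-N_{t+1}/N_t$ if $N_t>0$, and $y_t=1$ otherwise. Let $1\le t\le k$. If a buyer with $m_i\ge t$ sent $t-1$ instead, his rank would be uniform on $\{N_t,\dots,N_{t-1}\}$. By \eqref{eq.q}, the $t$-th increment of his share is $d_t/k$, where $d_t$ is the average of $1/j$ over that set. Convexity of $1/j$ gives
\[
d_t\le\frac12\Big(\frac1{N_t}+\frac1{N_{t-1}}\Big)\le\frac1{N_t}.
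\]
Setting $d_t=0$ when $N_t=0$, we obtain
\[
kQ=\sum_{t=1}^kN_td_t\le\sum_{t=1}^k\Big(1-\frac{y_{t-1}}2\Big),
\qquad
kD=\sum_{t=1}^k(N_t-N_{t+1})d_t\le\sum_{t=1}^ky_t .
\]
Hence $k(2Q+D)\le2k+y_k-y_0\le2k+1$.
\end{proof}

\end{document}
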